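# Model Predictive Control Can Reduce Adoption in Coupled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much adoption is guaranteed by the opinion-shaping Model Predictive Control (MPC) scheme of Alutto, Xu, Dabbene, Ishii and Ravazzi. We assume exact optimization and equal cost weights across communities. The scheme's stability certificate cannot hold when dismissing rates are positive, so we replace it by the property it is meant to certify. Suppose that the uncontrolled dynamics settle at mean adoption $m$, that the scheme is initially feasible, and that dissatisfaction is not penalized. A classical inequality then gives long-run mean adoption at least $m^2$ under MPC. We prove that this bound is sharp for every $m\in(0,1)$. For any positive budget and effort weight, we construct open sets of networks in which every constant policy, including no intervention, leads to adoption close to $m$. From a suitable initial state and for every sufficiently long horizon, MPC fails to converge, spends more than the optimal constant policy, and keeps mean adoption below $m^2+\varepsilon$. We also find the sharp bound for a general class of increasing adoption rewards. In this class, only affine rewards exclude a loss.

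## I. Introduction

Campaigns for sustainable behavior usually try to improve attitudes and leave the decision to adopt to the individual. Such nudges appear to carry little risk, since a better opinion makes adoption more likely and dissatisfaction less persistent. A policymaker who hands their scheduling to an optimization algorithm may therefore expect to do at least as well as by not intervening.

Alutto et al. [1] study this setting on a two-layer network. Their model joins a Susceptible–Adopter–Dissatisfied process, related to the epidemic model of [2], to Friedkin–Johnsen opinion dynamics [3]. They compute an optimal constant control policy (CCP) and use its equilibrium as the terminal state of an MPC scheme. In their simulations MPC compares favorably with both the CCP and the uncontrolled system, and a proof of convergence is left open. The extended version [4] reports recursive feasibility and convergence for a design that imposes a further parameter condition [4, eq. (15)]. We do not claim that our networks meet the hypotheses of that result. Data-driven and multi-technology variants appear in [5], [6]. To our knowledge, none of these works determines the worst-case adoption delivered by the controller.

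The scheme is an instance of economic MPC. Angeli, Amrit and Rawlings [7] proved that, with a terminal equality constraint, the average closed-loop cost is at most that of the terminal equilibrium. They also showed that convergence can fail in general and that strict dissipativity restores it; see also [8]. Another negative result is the undecidability of global stability for linear MPC [9]. These results do not say what happens in the adoption-opinion model, where the control can only raise opinions. Nor is it enough to exhibit a profitable periodic campaign, because a receding-horizon controller may postpone such a campaign forever [10].

We prove a converse to the inequality of [7] for this model, with equal weights and exact optimization. Take two adoption profiles $b$ and $c$, where $c$ earns the larger reward but is lower in at least one entry. Outside a core of nine communities, our networks settle near $b$ under every constant policy. From a suitable initial state, MPC with any sufficiently long horizon keeps adoption below $c+\varepsilon$ forever. When dissatisfaction is unpenalized or negligible, this identifies the worst case for the quadratic reward of [1]: adoption can fall from $m$ to $m^2$, and no further. In our networks a nudge changes the timing of adoption in one community but hardly changes its total. This resembles the pull-forward effect documented for purchase subsidies [11].

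Section II describes the model and the construction. Section III gives its stability properties, and Section IV contains the main theorems. Section V discusses their scope. The proofs are collected in the Appendix.

### A. Notation

The all-1 and all-0 vectors are $\mathbf 1$ and $\mathbf 0$, and vector inequalities hold entry-wise. We write $(r)_+=\max\{r,0\}$, and $z^+$ for the successor of a state $z$. The *lower average* of a sequence $f$ is $\liminf_{T\to\infty}T^{-1}\sum_{t<T}f(t)$, and similarly in continuous time. For a function $\phi$ on $[0,1]$, $\hat\phi$ is its least concave majorant and $\check\phi$ its greatest convex minorant.

## II. Model Description

### A. Coupled adoption-opinion model

Community $j\in\{1,\dots,n\}$ has fractions $a_j$ of adopters, $d_j$ of dissatisfied individuals and $s_j=1-a_j-d_j$ of susceptibles. Its opinion is $x_j\in[0,1]$. With $y=Wa$, the controlled model of [1] is

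$$
\begin{aligned}
a_j^+&=(1-\delta_j)a_j+\beta_jx_js_jy_j,\\
d_j^+&=(1-\gamma_jx_j)d_j+\delta_ja_j+\theta_j(1-x_j)s_j,\\
x_j^+&=\alpha_j(x_j^\circ+u_j)+\lambda_j(\tilde Wx)_j+\xi_jy_j .
\end{aligned}\tag{1}
$$

The matrices $W,\tilde W$ are row-stochastic, and the rates $\beta_j,\gamma_j,\delta_j,\theta_j$ lie in $[0,1]$. The weights $\alpha_j,\lambda_j,\xi_j\ge0$ sum to one. The predisposition $x^\circ$ equals the initial opinion, and it is held fixed when other states $z=(a,d,x)$ are considered. For a budget $C>0$, the admissible controls form the set

$$\mathcal U=\{u:\ \mathbf 0\le u\le\mathbf 1-x^\circ,\ \mathbf 1^Tu\le C\}.$$

We call a network *regular* if all rates lie in $(0,1/2)$ and all weights and matrix entries are positive. Regular networks satisfy Assumptions 1 and 2 of [1].

### B. Reservoir networks

Fix profiles $b,c\in(0,1)^K$, an integer $M\geq1$, and $\varepsilon\in(0,1/2)$ such that all $b_k\pm\varepsilon$ and $c_k\pm\varepsilon$ lie in $(0,1)$. Put $\tilde b_k=b_k/(1-b_k)$, $\tilde c_k=c_k/(1-c_k)$ and

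$$w_k(G,H)=w_{k0}+w_{k1}G+w_{k2}H,$$

where $w_{k0}=\min\{\tilde b_k,\tilde c_k\}$, $w_{k1}=2(\tilde b_k-\tilde c_k)_+$ and $w_{k2}=(\tilde c_k-\tilde b_k)_+$. Then

$$
\frac{w_k}{1+w_k}=\begin{cases}b_k&\text{at }(G,H)=(1/2,0),\\ c_k&\text{at }(G,H)=(0,1),\\ \min\{b_k,c_k\}&\text{at }(G,H)=(0,0).\end{cases}\tag{2}
$$

The network has nine *core* communities and $M$ *followers* of each type $k=1,\dots,K$. It uses positive design constants $\sigma,q,p,\omega,\eta,\zeta$, with $q\le\sigma\le1/16$ and $p\le 1/2$. These are fixed in Appendix B in terms of $b,c,C,\varepsilon$ alone.

For small $\mu>0$, set

$$\tau=\mu^4,\qquad h=\varepsilon/2,\qquad \xi_9=\frac{\mu}{(1-q)(1-\sigma)},\qquad Z_k=w_k(1,1/\sigma).$$

Let $x_3^\circ=p$, and let $x_j^\circ=1/2$ otherwise. The network $\mathcal N(\mu,0)$ has $\theta=\mathbf 0$ and the following parameters. Rows of $\tilde W$ with $\lambda_j=0$ are arbitrary.

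| $j$ | $y_j$ | $x_j^+$ | $\beta_j$ | $\gamma_j$ | $\delta_j$ |
|---|---|---|---|---|---|
| 1 | $a_1$ | $1/2+u_1$ | $h$ | $h$ | $0$ |
| 2, 6, 8 | $a_{j-1}$ | $y_j$ | $h$ | $h$ | $\tau$ |
| 3 | $a_1$ | $p+u_3$ | $\omega\tau\mu/p$ | $h$ | $\omega\tau$ |
| 4 | $a_3$ | $x_2$ | $\tau/\mu$ | $\tau\mu^3$ | $\omega\tau$ |
| 5 | $a_4$ | $x_2$ | $\omega^2\tau/\mu^3$ | $h$ | $\omega\tau$ |
| 7 | $a_4$ | $x_6$ | $\omega^2\tau/\mu^2$ | $h$ | $\omega\tau$ |
| 9 | $a_9$ | $(1-\xi_9)x_8+\xi_9y_9$ | $(1-q)\eta\tau/\mu$ | $h$ | $\eta\tau$ |
| type $k$ | $(w_{k0}a_1+w_{k1}a_5+w_{k2}a_9/\sigma)/Z_k$ | $x_2$ | $\zeta\tau Z_k$ | $h$ | $\zeta\tau$ |

The network $\mathcal N(\mu,\kappa)$ is obtained by three changes:

- $\delta_1=\kappa$;
- $y_9=(1-\kappa)a_9+\kappa a_1$;
- for $j\ne1,3$, the opinion update becomes $\kappa(1/2+u_j)$ plus $1-\kappa$ times the table entry.

A *reservoir network* is any regular network whose rates, weights and matrices are at distance less than $\nu$ from those of $\mathcal N(\mu,\kappa)$. These networks form a nonempty open set in the parameter space.

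Statements about reservoir networks hold for $\mu$ small enough, then $\kappa>0$ small enough, then $\nu>0$ small enough, with all other data fixed. The symbols $o(1)$ and $O(\mu^i)$ refer to this limit and are uniform in time and in the controls.

Define rescaled variables by

$$a_3=\mu Y,\quad s_4=\mu^3S,\quad a_4=\mu^3A/\omega,\quad a_5=G,\quad a_7=\mu P,\quad a_9=\sigma H,$$

and write $F_j=a_j$ for followers. The initial state $z(0)$ has $x=x^\circ$, $a_1=1$ and

$$(Y,S,A,G,P,H)=(1,1,1,\tfrac12,\tfrac12,\tfrac12).$$

All other $a_j$ vanish, and $d_j=0$ for $j\ne4$.

### C. Reduced dynamics

Let $v=1+u_3/p$. Appendix D shows that, in the time variable $\tau t$, the network follows

$$
\begin{aligned}
&\dot Y=\omega(v-Y),\qquad \dot S=1-YS,\qquad \dot A=\omega(YS-A),\\
&\dot G=\omega\big(A(1-G)-G\big),\qquad \dot P=\omega(AG-P),\\
&\dot H=\eta H\Big[\Big((1-q)P+\frac{\sigma H}{1-\sigma}\Big)(1-\sigma H)-1\Big],\\
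&\dot F_j=\zeta\big[w_k(G,H)(1-F_j)-F_j\big]
\end{aligned}\tag{3}
$$

up to a small error in each equation.

Community 4 is the reservoir. It refills at unit rate, so $A$ has time average one under every control, and so does $G+P$. A constant control splits this total evenly between $G$ and $P$, whereas short pulses move almost all of it to $P$. Adoption in community 9 survives only if $P$ is close to one on average, and once it collapses no control revives it. Keeping it alive benefits the types with $c_k>b_k$ and harms those with $c_k<b_k$.

## III. Stability Results

### A. Adoption-diffused equilibrium

The constant policy in [1, eq. (12)] is required to satisfy a stability certificate. One of its inequalities, [1, eq. (8)], implies

$$\beta_j\le\delta_j+\beta_jy_j\quad\text{for all }j\tag{4}$$

at the equilibrium. The next observation shows that this requirement has to be relaxed before the scheme can be run.

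**Proposition 1.** *If all $\delta_j$ are positive, no equilibrium of (1) with $a>\mathbf 0$ satisfies (4).*

We therefore impose the conclusion of the certificate directly. A constant control $u\in\mathcal U$ is *stabilizing* if two conditions hold. First, the reproduction number $R^A_{0,\min}$ of [1, eq. (5)] exceeds one. Second, (1) has an asymptotically stable equilibrium $z^u$, with $a^u>\mathbf 0$, that attracts every state with $a\ne\mathbf 0$.

**Proposition 2.** *In a reservoir network, every $u\in\mathcal U$ is stabilizing, and $z^u$ depends smoothly on $u$. At $z^u$ one has $H=o(1)$, and each follower $j$ of type $k$ has $a_j^u=b_k+o(1)$ and $d_j^u=o(1)$.*

### B. Time-varying controls

Constant controls thus have almost no effect on the followers. Under time-varying controls, the outcome is governed by community 9.

**Proposition 3.** *Consider a reservoir network started at $z(0)$ under any admissible control sequence. At all times $a_1\ge1/2$, and $d_j=o(1)$ for all followers.*

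*Moreover, there are $H_0\in(0,\sigma)$ and $\chi>0$, depending only on $b,c,C,\varepsilon$, and an integer $T_1$ independent of the controls, such that the following hold for each follower $j$ of type $k$ and all $t_2\ge t_1\ge2$.*

*(a) If $H(t)\ge H_0$ for all $t$, then $a_j(t)\le c_k+\varepsilon$ for all $t$, and the lower average of $u_3$ is at least $\chi$.*

*(b) If $H(t_1)\le H_0$, then $a_j(t)\le b_k+\varepsilon$ for $t\ge t_1+T_1$.*

*(c) If $H_0\le H\le\sigma$ on $[t_1,t_2]$, then $a_j\le\min\{b_k,c_k\}+\varepsilon$ on $[t_1+T_1,t_2]$.*

*(d) If $H(t_1)\ge\sigma$, then some admissible continuation of the control from step $t_1$ gives $a_j(t)\ge c_k-\varepsilon$ for $t\ge t_1+T_1$.*

## IV. Model Predictive Control

We write the objective as a reward per community,

$$r(z,u)=\frac1n\sum_{j=1}^n\big[\phi(a_j)-Qd_j^2-Lu_j^2\big].$$

**Assumption 1.** The weights satisfy $Q\ge0$ and $L>0$. The function $\phi$ is $C^1$ on $[0,1]$, and $\phi'(a)\ge\varrho\,a(1-a)$ for some $\varrho>0$.

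Up to sign and scaling, the cost of [1] with equal weights across communities is the case $\phi(a)=a^2$. The assumption also covers the linear reward $a$ and the tracking reward $-(1-a)^2$.

A *CCP* is a control $\bar u$ that maximizes $r(z^u,u)$ over the stabilizing controls. Write $\bar z=z^{\bar u}$ and $\bar r=r(\bar z,\bar u)$. For a horizon $N$, let

$$V_N(z)=\max\Big\{\sum_{i=0}^{N-1}r(z_i,u_i):\ z_0=z,\ z_N=\bar z,\ u_i\in\mathcal U,\ (1)\text{ holds}\Big\}.\tag{5}$$

At each step, the MPC algorithm [1, Algorithm 1] applies the first input of a global maximizer of (5). Ties may be broken arbitrarily.

As in [7], deleting the first input of an optimal sequence and appending $\bar u$ gives a feasible sequence at the next step. Initial feasibility therefore persists, and

$$V_N(z(t+1))\ge V_N(z(t))-r(z(t),u(t))+\bar r.\tag{6}$$

Since $V_N$ is bounded, the lower average of the reward is at least $\bar r$. Our first theorem shows that losses of adoption compatible with this inequality do occur.

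**Theorem 1.** *Let Assumption 1 hold, and let $C,\varepsilon>0$. Suppose that $b,c\in(0,1)^K$ satisfy*

$$\sum_k\phi(c_k)>\sum_k\phi(b_k),\qquad c_k<b_k\ \text{ for some }k.$$

*For every sufficiently large $M$, there are an initial state and a nonempty open set of regular networks with the properties below. The networks have nine core communities and $M$ followers of each type, and all their rates are below $\varepsilon$.*

*(i) Every $u\in\mathcal U$ is stabilizing, and a CCP exists. Each follower $j$ of type $k$ has $|a_j^u-b_k|\le\varepsilon$ and $d_j^u\le\varepsilon$.*

*(ii) For each CCP $\bar u$ and every sufficiently large $N$, problem (5) is feasible at all times. Along every MPC trajectory, each follower $j$ of type $k$ satisfies $a_j(t)\le c_k+\varepsilon$ for all $t\ge0$.*

*(iii) None of these trajectories converges, and along each of them the lower average of $\|u(t)\|_1$ exceeds $\|\bar u\|_1/\varepsilon$.*

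In particular, no effort weight or budget chosen independently of the network ensures convergence for long horizons. This remains true for networks in which every constant policy is stabilizing.

We now turn to aggregate adoption. Let $E$ be the lower average of $n^{-1}\mathbf 1^Ta(t)$ under MPC. When $u=\mathbf 0$ is stabilizing, put

$$m=\frac1n\sum_ja_j^{\mathbf 0},\qquad D=\frac1n\sum_j(d_j^{\mathbf 0})^2.$$

Define also $E_\phi=\hat\phi^{-1}\circ\check\phi$.

**Theorem 2.** *Let Assumption 1 hold and let $C>0$.*

*(i) Consider any network in which $u=\mathbf 0$ is stabilizing, a CCP exists, and (5) is initially feasible. Then*

$$\hat\phi(E)\ge\check\phi(m)-QD.$$

*In particular, $E\ge E_\phi(m)$ if $Q=0$.*

*(ii) For all $m_*\in(0,1)$ and $\varepsilon>0$, there are an initial state and a nonempty open set of regular networks as follows. Every constant control is stabilizing and gives mean equilibrium adoption within $\varepsilon$ of $m_*$, a CCP exists, and $D\le\varepsilon$. For each CCP and every sufficiently large $N$, MPC is feasible and*

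$$n^{-1}\mathbf 1^Ta(t)\le E_\phi(m_*)+\varepsilon\quad\text{for all }t\ge0.$$

*The conclusions of Theorem 1(iii) also hold.*

*(iii) If $\phi$ is affine, then $E_\phi(m)=m$. Otherwise $E_\phi(m)<m$ for every $m\in(0,1)$.*

Part (i) follows from [7] and Jensen's inequality. The new content is the matching construction in part (ii).

### A. Examples

For the reward of [1], the guarantee reads $E\ge m^2-QD$, and it is approached by networks with $D\to0$. MPC can thus reduce adoption from about 50% to about 25%, or from about 10% to about 1%. A tracking cost does not remove the effect: $\phi(a)=-(1-a)^2$ gives $E_\phi(m)=1-\sqrt{1-m}$.

For a concrete pair of profiles with $\phi(a)=a^2$, take $K=50$ and $b_k=0.1$ for all $k$. Let $c_1=0.8$ and $c_k=0.001$ for $k>1$. Then $\sum c_k^2>0.64>0.5=\sum b_k^2$, so Theorem 1 applies with $\varepsilon=0.001$. For large $M$, every constant policy gives about 10% adoption. MPC keeps mean adoption below 2%, and 98% of the followers never exceed 0.2%.

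## V. Conclusion

With equal weights and exact optimization, the average-cost inequality of economic MPC gives the sharp adoption guarantee for the scheme of [1], as long as dissatisfaction is unpenalized or negligible. For the quadratic reward, this guarantee is the square of the uncontrolled adoption level. A linear reward with $Q=0$ protects aggregate adoption, although Theorem 1 shows that it ensures neither convergence nor the protection of individual communities.

These are worst-case results. The networks use widely separated rates and a chosen initial state, and we give no numerical estimates for the required size or horizon. The worst case for homogeneous rates, or for coinciding physical and social layers, remains open.

## Appendix

### A. Proof of Proposition 1

Let $j$ maximize $a_j$, so that $y_j\le a_j$. At equilibrium,

$$0<\delta_j=\beta_jx_js_jy_j/a_j\le\beta_js_j.$$

Then (4) gives $1\le s_j+a_j$, that is, $d_j=0$. This contradicts $d_j=d_j^+\ge\delta_ja_j>0$. ∎

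### B. Choice of the design constants

The constants are fixed in the order $\sigma,q,H_0,p,\omega,\eta,\zeta$, followed by an error level $\vartheta\in(0,1]$.

Choose $\sigma\le1/16$ so that moving each coordinate of a point in (2) by at most $3\sigma$, within $\mathbb R_+^2$, changes every $w_k/(1+w_k)$ by less than $\varepsilon/2$.

When $(1-q)P=1-e$, the square bracket in the equation for $H$ equals

$$\frac{\sigma^2H(1-H)}{1-\sigma}-e(1-\sigma H).\tag{7}$$

Choose $q\le\sigma$ so that (7) with $e=9q$ is positive on $[\sigma/4,1-\sigma/2]$. Choose $H_0\in(0,\sigma/4]$ so that (7) with $e=q^2$ is negative on $[H_0,2H_0]$. With $e=q^2$ it is also negative on $[1,1+\sigma]$.

Fix a Lipschitz *pulse train* $v^\circ\ge1$ of period $q$. It equals one outside an interval of length $q^2$ in each period, and its integral over a period is at least two. Set

$$p=\min\{C,1/2\}/\max v^\circ.$$

Then the control $u_3=p(v^\circ-1)$, with all other inputs zero, is admissible.

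Each of the first five equations in (3) has the form $\dot X=f_1-f_2X$, where $f_1,f_2>0$ depend only on $v$ and the preceding variables. For $X=G$ we have $f_1/f_2<1$. Choosing intervals successively therefore gives a compact box

$$\mathcal B\subset(0,\infty)^3\times(0,1)\times(0,\infty)$$

on whose faces the field points strictly inward for all $v\in[1,1/p]$. The box is independent of $\omega$ and contains $(1,1,1,\frac12,\frac12)$ in its interior.

A *$\vartheta$-solution* is a Lipschitz curve on a time half-line with three properties:

- $(Y,S,A,G,P)\in\mathcal B$ and $\sigma H,F_j\in[0,1]$ at all times;
- each equation in (3) holds almost everywhere up to an error $\vartheta$, for some measurable $v\in[1,1/p]$;
- initially $H\le1$ and $F_j\le c_k$.

We write $f\preceq\ell$ on a time interval $J$ if $\int_I(f-\ell)$ is bounded above over all bounded intervals $I\subseteq J$. The bound may depend on the design constants already fixed, but not on $J$ or on the solution. The relation $\succeq$ is defined symmetrically. We use the following elementary form of averaging.

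**Lemma 1.** *Suppose that $|\dot X-\eta f(X,\psi(t))|\le\eta^2$ on $J$. Here $f$ is a polynomial that is affine in the bounded vector signal $\psi$, and $\psi\preceq\bar\psi$. On an interval $[X_-,X_+]$ of positive length, let $f$ be nondecreasing in $\psi$ and let $f(\cdot,\bar\psi)<0$.*

*If $\eta$ is small enough, then $X$ cannot cross this interval upward during $J$, and each stay in it has uniformly bounded duration. The mirror statement holds when $\psi\succeq\bar\psi$ and $f(\cdot,\bar\psi)>0$.*

*Proof.* Let $f(\cdot,\bar\psi)\le-f_0<0$ on the interval, and split a stay into pieces of length $T\geq1$. On one piece, $X$ varies by $O(\eta T)$. Freezing $X$ in $f$ bounds the increment over that piece by

$$\eta\big(-f_0T+O(1)+O(\eta T^2)\big).$$

Take $T$ large and then $\eta$ small. Each complete piece then contributes at most $-\eta f_0T/2$. The last, incomplete piece contributes $O(\eta T)<X_+-X_-$. Both claims follow. ∎

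**Lemma 2.** *The constants $\omega,\eta,\zeta,\vartheta$ and $T_*,\chi>0$ can be chosen so that every $\vartheta$-solution satisfies (a)–(c) of Proposition 3, with $F_j$, $T_*$ and $p(v-1)$ in place of $a_j$, $T_1$ and $u_3$. Moreover:*

*(d′) If $H(t_1)\ge\sigma/2$ and $v=v^\circ$ from $t_1$ on, then $F_j\ge c_k-\varepsilon$ from $t_1+T_*$ on.*

*Proof.* **Step 1: pulses suppress $G$.** Let $v=v^\circ$ from some time on. A filter $\dot X=\omega(f-X)+O(1)$ tracks a Lipschitz signal $f$ to within $O(1/\omega)$ after one time unit. This remains true if its input is perturbed by $O(1/\omega)$.

The Lipschitz constants of $v^\circ$ and $S$ do not depend on $\omega$, and $\dot G\le\omega(A-G)+1$. Hence, after three time units,

$$Y=v^\circ+O(1/\omega),\qquad A=v^\circ S+O(1/\omega),\qquad G\le v^\circ S+O(1/\omega).$$

For large $\omega$, the integral of $Y$ over any period is then at least one. From $\dot S\le2-YS$ we get $S(t+q)\le S(t)/2+2q$, so $S\le5q$ after a bounded time.

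Fix $\omega$ so large that, from then on, $G\le6q$ between pulses. The pulses occupy a fraction $q$ of the time, and $G<1$. Therefore

$$G\preceq7q\quad\text{under the pulse train}.\tag{8}$$

**Step 2: balance laws.** For every input,

$$\frac{d}{dt}\Big[S+\frac{A+G+P}{\omega}\Big]=1-G-P+O(\vartheta),$$

$$\frac{d}{dt}\Big[S+\frac{A-\log(1-G)}{\omega}\Big]=1-\frac G{1-G}+O(\vartheta)\le2-4G+O(\vartheta).$$

The last inequality is equivalent to $(2G-1)^2\ge0$. Both square brackets are bounded on $\mathcal B$. For small $\vartheta$, integration gives

$$G+P\preceq1+q,\qquad G+P\succeq1-q,\qquad G\preceq\tfrac12+\sigma.\tag{9}$$

Thus $(1-q)P\preceq1-q^2$ under every input. Under the pulse train, (8) and (9) give $(1-q)P\succeq1-9q$.

**Step 3: community 9.** Apply Lemma 1 to $H$, using the signs of (7), and fix $\eta$ accordingly. The intervals $[1,1+\sigma]$ and $[H_0,2H_0]$ cannot be crossed upward. So $H\le1+\sigma$ always, and once $H\le H_0$ it stays below $\sigma$.

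Under the hypotheses of (d′), $H$ cannot cross $[\sigma/4,\sigma/2]$ downward, and it cannot stay long in $[\sigma/4,1-\sigma/2]$. It therefore reaches a value of at least $1-\sigma/2$ in bounded time. It then remains at least $1-\sigma$, since $[1-\sigma,1-\sigma/2]$ cannot be crossed downward either.

On any time interval where $H\ge H_0$, the inequality $(1-\sigma H)^{-1}\ge1+\sigma H$ gives

$$
\begin{aligned}
\frac d{dt}\log\frac H{1-\sigma H}&=\eta\Big[(1-q)P+\frac{\sigma H}{1-\sigma}-\frac1{1-\sigma H}\Big]+O(\vartheta)\\
&\le\eta(P-1+\sigma)+O(\vartheta).
\end{aligned}
$$

The logarithm is bounded there, so $P\succeq1-2\sigma$ for small $\vartheta$. By (9),

$$G\preceq3\sigma\quad\text{while }H\ge H_0.\tag{10}$$

**Step 4: followers.** We have obtained the following bounds on the signal $(G,H)$.

| Case | Bound |
|---|---|
| (a) | $(G,H)\preceq(3\sigma,\,1+\sigma)$ |
| (b) | $(G,H)\preceq(\frac12+\sigma,\,\sigma)$ |
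| (c) | $(G,H)\preceq(3\sigma,\,\sigma)$ |
| (d′) | $(G,H)\succeq(0,\,1-\sigma)$ |

In the first three cases, let $\ell$ be $c_k$, $b_k$ and $\min\{b_k,c_k\}$ respectively. By (2) and the choice of $\sigma$, the follower drift evaluated at the bound is negative for $F_j\ge\ell+\varepsilon/2$.

Apply Lemma 1, with $\zeta$ in place of $\eta$, to the intervals $[\ell+\varepsilon/2,1]$ and $[\ell+\varepsilon/2,\ell+\varepsilon]$. For small $\zeta$ and $\vartheta$, it gives $F_j\le\ell+\varepsilon$ after a bounded time. In case (a) this holds from the start, because initially $F_j\le c_k$. Case (d′) is symmetric.

**Step 5: effort.** Up to errors $\vartheta$, the first four equations can be written as

$$
\begin{aligned}
\dot Y&=\omega[(v-1)-(Y-1)],\\
\dot S&=-S(Y-1)-(S-1),\\
\dot A&=\omega[S(Y-1)+(S-1)-(A-1)],\\
\dot G&=\omega[(1-G)(A-1)-2(G-\tfrac12)].
\end{aligned}
$$

Each deviation is a stable linear filter of bounded multiples of the preceding ones. Hence there is a constant $K_1$ such that, over an initial time interval of length $T$,

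$$\int|G-\tfrac12|\le K_1\Big(1+\vartheta T+\int(v-1)\Big).$$

In case (a), (10) shows that $|G-\frac12|$ has lower average at least $5/16$. For small $\vartheta$, the lower average of $p(v-1)$ is therefore at least $\chi=p/(4K_1)$. ∎

### C. Proof of Proposition 2

Let $\mathcal Z_1$ be the compact set of states with $a_1\ge1/2$.

**Step 1: the network $\mathcal N(\mu,0)$.** Fix $u\in\mathcal U$ and start in $\mathcal Z_1$. With the followers numbered last, each community depends only on itself and on earlier communities.

In community 1, $a_1$ is nondecreasing and $d_1\to0$, so $s_1\to0$. The corresponding Jacobian block has eigenvalues $0$ and $1-hx_1$.

For $j\ne1,9$, the signals $x_j,y_j$ are determined by $u$ and the earlier communities. They have positive limits once those communities converge. The vector $(s_j,a_j,d_j)$ is then the law of a three-state Markov chain whose transition matrix converges to a primitive matrix. It converges to the stationary law

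$$(s_j,a_j,d_j)\ \propto\ \Big(\frac1{\beta_jx_jy_j},\ \frac1{\delta_j},\ \frac1{\gamma_jx_j}\Big),\tag{11}$$

and the Jacobian block is Schur stable. For communities 2–8, formula (11) gives

$$Y=v+o(1),\quad S=1/v+o(1),\quad A=1+o(1),\quad G=\tfrac12+o(1),\quad P=\tfrac12+o(1).$$

For community 9, use $a_9(t-1)\le a_9(t)/(1-\delta_9)$. For large $t$,

$$\frac{\beta_9x_9s_9}{\delta_9}\le\Big(\frac12+o(1)+\frac{a_9}{(1-\sigma)(1-\delta_9)}\Big)(1-a_9)<0.9 .$$

Thus $a_9\to0$, $x_9$ tends to $\mu(\frac12+o(1))$, and $d_9\to0$. The eigenvalues of this block are $0$, $1-\gamma_9x_9$ and $1-\delta_9+\beta_9x_9$, all in $[0,1)$.

Finally, (2) and (11) give $a_j=b_k+o(1)$ and $d_j=o(1)$ for the followers.

**Step 2: perturbation.** We use a standard argument; compare [12]. In a suitable norm, the update map is a contraction on a closed ball around the equilibrium in $\mathbb R^{3n}$. By compactness, some iterate maps $\mathcal Z_1$ into the interior of that ball. For nearby parameters and controls, the map is still a contraction of the ball into itself, and the same iterate still maps $\mathcal Z_1$ into the ball.

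A finite cover of $\mathcal U$ now shows that, for small $\kappa,\nu$ and every $u$, an equilibrium $z^u$ with Schur stable Jacobian attracts $\mathcal Z_1$. It is smooth in $u$ and in the parameters by the implicit function theorem, so the estimates of Step 1 persist.

In $\mathcal N(\mu,\kappa)$ with $\kappa>0$, all $x_j,y_j,\delta_j$ are positive at equilibrium. Hence (11) holds for every $j$, and $a^u>\mathbf 0$. Positivity persists for small $\nu$.

**Step 3: other initial states.** In a reservoir network, $x_1\ge1/3$ after one step from any state. Also $\beta_1,\gamma_1\ge h/2$, $W_{11}\ge1/2$ and $\delta_1,\theta_1\le2\kappa$. Whenever $x_1\ge1/3$, we therefore have

$$d_1^+\le(1-h/6)d_1+2\kappa,\qquad a_1^+\ge a_1\Big[1-2\kappa+\frac h{12}(1-a_1-d_1)\Big].\tag{12}$$

If $a\ne\mathbf 0$, regularity makes $a_1$ positive within three steps. By (12), eventually $d_1\le13\kappa/h$, after which $a_1$ grows geometrically until the state is in $\mathcal Z_1$.

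Lastly, $R^A_{0,\min}$ is the spectral radius of a nonnegative matrix with $(1,1)$ entry

$$1-\delta_1+\frac{\beta_1\gamma_1\underline x_1^2W_{11}}{\gamma_1\underline x_1+\theta_1(1-\underline x_1)},$$

where $\underline x_1\ge1/3$ is the lower bound on $x_1$. This entry exceeds one for small $\kappa$. ∎

### D. Proof of Proposition 3

Starting from $z(0)$, (12) gives $d_1\le12\kappa/h$ at all times. It also shows that $a_1$ increases whenever $1-a_1>36\kappa/h$, and never falls by more than $2\kappa$ in one step. Hence $1-a_1=O(\kappa)$ at all times.

We show by induction that $(Y,S,A,G,P)$ stays in $\mathcal B$. As long as it does, each rescaled variable changes by $o(1)$ per step. This covers the first two steps, since the initial point is interior.

For $t\ge2$, put $v=1+u_3(t-1)/p$. The table shows that $x_4$, $x_5$ and the follower opinions are $1+o(1)$, and that

$$\frac{x_3}p=v+o(1),\qquad x_7=G+o(1),\qquad \frac{(1-q)x_9}\mu=(1-q)P+\frac{\sigma H}{1-\sigma}+o(1).$$

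All opinions so far are at least a positive constant times $\mu$. Since $\delta_j,\theta_j=O(\tau)$, the second equation of (1) gives $d_j=O(\mu^3)$ for $j\ne4$. Also $d_4$, $s_3$ and $s_7$ are $1+o(1)$.

Substituting these estimates in (1), the increment of each rescaled variable equals $\tau$ times its right-hand side in (3), up to an error $\tau\cdot o(1)$. The field points strictly inward on $\partial\mathcal B$, so the next point also lies in $\mathcal B$. This completes the induction.

Place step $t\ge2$ at time $\tau t$ and interpolate linearly. For small $\mu$, the result is a $\vartheta$-solution, because at $t=2$ we have $H=\frac12+o(1)$ and $F_j=o(1)$. Lemma 2 gives (a)–(c) with $T_1=\lceil T_*/\tau\rceil+1$.

For (d), apply $u_3(t)=p(v^\circ(\tau t)-1)$ for $t\ge t_1$, with all other inputs zero. Since $v^\circ$ is Lipschitz, the interpolation is a $\vartheta$-solution with $v=v^\circ$ from step $t_1+1$ on. At that step $H\ge\sigma/2$, so (d′) applies. ∎

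### E. Feasibility of the terminal constraint

**Lemma 3.** *Under Assumption 1, a reservoir network has a CCP. Every CCP $\bar u$ lies in the interior of $\mathcal U$ and satisfies $\|\bar u\|_1=O(\mu)$. For each CCP there is $T_0$ such that every state in $\mathcal Z_1$ can be steered to $\bar z$ in exactly $T_0$ admissible steps.*

*Proof.* Existence follows from Proposition 2 and the compactness of $\mathcal U$. Put

$$\Phi_j(u)=\phi(a_j^u)-Q(d_j^u)^2,\qquad \Phi=\sum_j\Phi_j.$$

**Step 1: $\nabla\Phi>\mathbf 0$.** Work in $\mathcal N(\mu,\kappa)$, and let a prime on an equilibrium quantity denote $\partial/\partial u_i$. Differentiating (11) gives

$$\frac{a_j'}{a_j}=(s_j+d_j)\frac{x_j'}{x_j}+s_j\frac{y_j'}{y_j},\qquad \frac{d_j'}{d_j}=\frac{a_j'}{a_j}-\frac{x_j'}{x_j}.\tag{13}$$

The right side of the first identity involves $a_j'/a_j$ only for $j=1$ and $j=9$. For $j=1$ its coefficient is $s_1<1$. For $j=9$ it is at most

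$$\frac{a_9}{y_9}+\frac{\xi_9a_9}{x_9}=\frac{\beta_9x_9s_9}{\delta_9}+o(1)<1.$$

Induction on $j$ therefore gives $x_j',y_j',a_j'\ge0$ for all $j$. Since $\alpha_i>0$, it also gives $a_i'>0$.

For $j\ne4$, let $e_j=\delta_j/(\gamma_jx_j)=O(\mu^3)$. Then $d_j=e_ja_j$ and $d_j'\le e_ja_j'$. Moreover $d_j\le\min\{a_j,1-a_j\}\le2a_j(1-a_j)$. By Assumption 1,

$$\Phi_j'\ge(\varrho-4Qe_j)\,a_j(1-a_j)a_j'\ge\tfrac\varrho2\,a_j(1-a_j)a_j'.$$

For $j=4$, (13) gives $d_4'\le s_4a_3'/a_3=O(\mu^2)a_3'$. Hence

$$\Phi_4'\ge\varrho\, a_4(1-a_4)a_4'-O(\mu^2)a_3'.$$

Since $a_3\ge\mu/2$, the negative term is at most half of the lower bound on $\Phi_3'$. Summing over $j$ gives $\Phi'>0$. By compactness of $\mathcal U$, this persists for small $\nu$.

**Step 2: $\nabla\Phi=O(\mu)$.** In $\mathcal N(\mu,0)$, the function $\Phi$ depends only on $u_3$. For $i=3$, (13) bounds the logarithmic derivatives of $a_3$ and $d_3$ by $1/p$ in absolute value. Thus $a_3',d_3'=O(\mu)$.

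The logarithmic derivatives of $a_4$ and $d_4$ equal $s_4a_3'/a_3=O(\mu^3)$. By (13), this bound passes to all later communities except community 9, where $a_9=d_9=0$ for every $u$. So $\nabla\Phi=O(\mu)$, and this persists for small $\kappa,\nu$.

A CCP maximizes $\Phi(u)-L\|u\|_2^2$ on $\mathcal U$. Any positive coordinate can be decreased, so $2L\bar u_i\le\partial_i\Phi(\bar u)=O(\mu)$. The budget and the upper bounds are therefore inactive. Step 1 then rules out $\bar u_i=0$.

**Step 3: controllability.** Consider the linearization of $\mathcal N(\mu,\kappa)$ at any $z^u$. Suppose that a left eigenvector of the Jacobian annihilates the input matrix. Since every $\alpha_j$ is positive, all its opinion components vanish.

Let $j$ be the last community on which the eigenvector is nonzero. By block triangularity, its restriction $(\ell_a,\ell_d,0)$ is a left eigenvector of block $j$. At equilibrium,

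$$\frac{\partial a_j^+}{\partial x_j}=\beta_js_jy_j=\gamma_jd_j=-\frac{\partial d_j^+}{\partial x_j}>0,$$

so the $x_j$ column forces $\ell_a=\ell_d$. The derivatives of $a_j^++d_j^+$ with respect to $a_j$ and $d_j$ must then be equal. But they differ by $\beta_jx_js_jW_{jj}+\gamma_jx_j>0$, a contradiction.

The linearization is therefore controllable by the Hautus test. This persists for small $\nu$, uniformly on $\mathcal U$.

Since $\bar u$ is interior, the implicit function theorem shows that every state near $\bar z$ can be steered to $\bar z$ in $3n$ admissible steps. Under the constant control $\bar u$, the compact set $\mathcal Z_1$ is attracted to $\bar z$ uniformly. Combining these two facts gives $T_0$. ∎

### F. Proof of Theorem 1

Let $\phi_b$, $\phi_c$ and $\phi_\wedge$ be the averages over $k$ of $\phi(b_k)$, $\phi(c_k)$ and $\phi(\min\{b_k,c_k\})$. Since $\phi$ is strictly increasing, the hypotheses give $\phi_\wedge<\phi_b<\phi_c$. Put

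$$g=\tfrac14\min\{\phi_c-\phi_b,\ \phi_b-\phi_\wedge\}.$$

Decreasing $\varepsilon$ only strengthens the theorem. We may thus assume that $\varepsilon$ meets the requirements of Section II-B and that $\varepsilon\max\phi'\le g/2$.

Take the corresponding reservoir networks, whose rates are below $\varepsilon$ for small $\mu$. Part (i) follows from Proposition 2 and Lemma 3. Fix a CCP. Every state reachable from $z(0)$ lies in $\mathcal Z_1$, so (5) is feasible at all such states when $N\ge T_0$.

The core has nine communities, $\|u\|_2^2\le C$, and the followers have $d_j=o(1)$. For large $M$ and then small $\mu$, it follows that

$$\Big|r(z,u)-\frac1{KM}\sum_{j\text{ follower}}\phi(a_j)\Big|\le\frac g2\tag{14}$$

at all reachable states and at $\bar z$. In particular,

$$\bar r\ge\phi_b-g\ge\phi_\wedge+g.$$

Now fix the network. Below, $K_2$ denotes a sufficiently large constant independent of $N$ and of the trajectory. Let $z$ be any state reached from $z(0)$ at a step $t\ge2$.

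If $H\ge\sigma$ at $z$, apply the continuation in Proposition 3(d) for $N-T_0$ steps and then steer to $\bar z$. By (14),

$$V_N(z)\ge(\phi_c-g)N-K_2.\tag{15}$$

If $H\le H_0$ at $z$, then Proposition 3(b) applies to every continuation. Hence

$$V_N(z)\le(\phi_b+g)N+K_2.\tag{16}$$

Suppose that an MPC trajectory has a first step $t_2$ with $H(t_2)<H_0$. Let $t_1$ be the last earlier step with $H(t_1)\ge\sigma$. It exists and satisfies $t_1\ge2$, since $H=\frac12+o(1)$ up to step 2.

Strictly between $t_1$ and $t_2$ we have $H_0\le H\le\sigma$. By Proposition 3(c) and (14), the reward is at most $\bar r$ at all but at most $T_1+1$ steps of $[t_1,t_2)$. Summing (6) over this interval gives

$$V_N(z(t_2))\ge V_N(z(t_1))-K_2.$$

Together with (15) and (16), this yields $2gN\le3K_2$.

For every larger $N$, all MPC trajectories therefore satisfy $H(t)\ge H_0$ for all $t$. Proposition 3(a) gives part (ii). It also shows that the lower average of $\|u(t)\|_1$ is at least $\chi$. For small $\mu$, this exceeds $\|\bar u\|_1/\varepsilon=O(\mu)$.

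Finally, suppose that $z(t)$ converges. Since every $\alpha_j$ is positive, the opinion equation forces $u(t)$ to converge to some $u\in\mathcal U$. The limit state is then an equilibrium with $a_1\ge1/2$, so it equals $z^u$. But $H=o(1)<H_0$ at $z^u$, a contradiction. This proves (iii). ∎

### G. Proof of Theorem 2

Both envelopes are continuous. Each of their values at a point is the expectation of $\phi$ under a distribution on at most two points with that mean. Since $\phi$ is strictly increasing, the concave function $\hat\phi$ has its unique maximum at 1, and so it is strictly increasing. Thus $E_\phi$ is well defined, and $E_\phi(m)\le m$.

(i) Optimality of $\bar u$ and Jensen's inequality give

$$\bar r\ge r(z^{\mathbf 0},\mathbf 0)\ge\check\phi(m)-QD.$$

Jensen's inequality over communities and time gives

$$\frac1T\sum_{t<T}r(z(t),u(t))\le\hat\phi\Big(\frac1{nT}\sum_{t<T}\mathbf 1^Ta(t)\Big).$$

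Taking lower limits and using (6) yields $\bar r\le\hat\phi(E)$.

(ii) Choose $m'<1$ with $E_\phi(m_*)<m'<E_\phi(m_*)+\varepsilon/2$. Then $\hat\phi(m')>\check\phi(m_*)$. Approximate the distributions that attain these two values by empirical distributions on $(0,1)$. For large $K$, this gives $b,c\in(0,1)^K$ with

$$\Big|\frac1K\sum_kb_k-m_*\Big|<\frac\varepsilon2,\qquad \frac1K\sum_kc_k<E_\phi(m_*)+\frac\varepsilon2,\qquad \sum_k\phi(c_k)>\sum_k\phi(b_k).$$

One entry has a vanishing effect on the averages as $K\to\infty$, so we may also require $c_1<b_1$. Apply Theorem 1 with tolerance $\varepsilon/4$, and take $M$ so large that $9/n\le\varepsilon/4$. Averaging its conclusions over the communities proves the claim.

(iii) The equality $E_\phi(m)=m$ holds exactly when $\hat\phi(m)=\check\phi(m)$. The function $\hat\phi-\check\phi$ is concave and nonnegative. It therefore vanishes at an interior point only if it vanishes everywhere, which happens exactly when $\phi$ is affine. ∎
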